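# Exact Uniform Convergence Rates for Empirical Optimal Couplings with Smooth Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest error made by the optimal matching of two independent samples of size $n$, viewed as an estimator of the optimal transport map $T$. Suppose that $d\ge5$, that the measures are compactly supported in $\mathbb R^d$, and that the cost is twisted and of class $\mathcal C^{2,\alpha}$. Consider an open set on which the source density is positive and Hölder continuous, $T$ is a $\mathcal C^{1,\alpha}$ diffeomorphism, and the mixed Hessian of the cost is nondegenerate. On any closed ball in this set, the largest error divided by $(\log n/n)^{1/d}$ converges in probability to an explicit local factor times a dimensional constant $\kappa_d$. No regularity of the measures or the map is required elsewhere. We identify $\kappa_d$ as the best constant in an inequality for the Monge–Ampère operator. The result extends to $d=3,4$ under a condition on the bias of the empirical cost. For every $d\ge3$, we also show that the longest edge of the quadratic matching of uniform samples on the flat torus is asymptotic, in probability, to $\kappa_d(\log n/n)^{1/d}$.

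## 1. Introduction

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with supports $\mathcal X,\mathcal Y$, and let
$$\mathcal T_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi$$
be their optimal transport cost. Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent observations, with empirical measures $\mu_n,\nu_n$. The empirical problem is solved by a permutation $\sigma$ minimizing $\sum_i c(X_i,Y_{\sigma(i)})$. We call the pairs $(X_i,Y_{\sigma(i)})$ its *edges*.

Manole and Niles-Weed (2024) showed that for smooth costs and $d\ge5$, the value $\mathcal T_c(\mu_n,\nu_n)$ converges at the rate $n^{-2/d}$, with no regularity of the measures. For unbounded measures, they also proved $L^\infty$ estimates showing that edges cannot be very long. In many applications the edges are the object of interest, since $Y_{\sigma(i)}$ serves as the rank, counterfactual or image of $X_i$. One then wants to know how far an edge can be from the population optimal map $T$. We therefore study
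$$\Delta_n(K)=\max_{i:\,X_i\in K}\|Y_{\sigma(i)}-T(X_i)\|,\qquad K\subseteq\mathcal X .$$

Interpolating between mean-square bounds and monotonicity gives the rate $n^{-2/(d(d+2))}$ for this quantity. We show that on regular regions the correct rate is
$$\ell=\ell_n=(\log n/n)^{1/d},$$
and we find the limit of $\Delta_n(K)/\ell_n$.

### 1.1. Example: Uniform Samples

The following heuristic predicts the limit. Take the quadratic cost, and let both measures have density one. A window of diameter about $\ell$ contains about $\log n$ points, and there are $n^{1+o(1)}$ disjoint windows. In a given window, the two rescaled samples resemble densities $a$ and $b$ with probability $n^{-H(a)-H(b)+o(1)}$, where
$$H(a)=\int_{\mathbb R^d}(a\log a-a+1).$$
Thus every pair with $H(a)+H(b)<1$ appears somewhere. For instance, one of the samples has a hole of radius nearly $\omega_d^{-1/d}\ell$, where $\omega_d$ is the volume of the unit ball.

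Let $\mathcal V$ be the set of $v\in\mathcal C_c^\infty(\mathbb R^d)$ such that $I+\nabla^2v$ is everywhere positive definite. The map $x\mapsto x+\nabla v(x)$ sends $a$ to $b$ when $a(x)=b(x+\nabla v(x))J(x)$, where $J=\det(I+\nabla^2v)$. Under this constraint, $H(a)+H(b)$ is smallest for $a=\sqrt J$, and it then equals
$$\mathcal I(v)=\int_{\mathbb R^d}\Big(1-\sqrt{\det(I+\nabla^2v)}\Big)^2 .$$
This suggests that the longest edge has length $\kappa_d\ell$, where
$$\kappa_d=\sup\big\{\|\nabla v\|_\infty:\ v\in\mathcal V,\ \mathcal I(v)\le1\big\}.\tag{1}$$
By scaling, $\kappa_d$ is the best constant in the inequality $\|\nabla v\|_\infty\le\kappa_d\,\mathcal I(v)^{1/d}$.

This argument ignores the fact that optimal matchings are not local. An edge is influenced by about $\log n$ dyadic scales. If each contributed one typical spacing $n^{-1/d}$, the total would far exceed $\ell$.

Equidistribution of the points does not by itself make these contributions decay. To see this, move each point of a grid by less than half the mesh. The obvious matching of the grid to its image is optimal for any such displacement field, including a divergence-free one, which leaves the density unchanged to first order. We will use the randomness of the sample to exclude this behavior.

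### 1.2. Our Contributions

Our main result is Theorem 2. For the quadratic cost it has the following consequence.

**Theorem (Special case).** *Let $d\ge5$ and $c(x,y)=\|x-y\|^2$. Let $\mu,\nu$ have Hölder continuous densities $f_\mu,f_\nu$, bounded away from zero and infinity, on arbitrary bounded open sets. There is an open set $\Omega$ with $\mu(\Omega)=1$ such that for every closed ball $K\subseteq\Omega$, in probability,*
$$\Big(\frac n{\log n}\Big)^{1/d}\Delta_n(K)\longrightarrow\kappa_d\max_{x\in K}\frac{\|DT(x)\|_{\rm op}^{1/2}}{\big(f_\mu(x)f_\nu(T(x))\big)^{1/(2d)}}.$$

The supports need not be convex or connected, so $T$ may be discontinuous. For general costs we do not impose the Ma–Trudinger–Wang condition. This is possible because the only global estimate we use is
$$\mathbb E\,\mathcal T_c(\mu_n,\nu_n)-\mathcal T_c(\mu,\nu)=o(\ell_n^2).$$
The rate $n^{-2/d}$ of Manole and Niles-Weed supplies this estimate, with a margin of only $(\log n)^{2/d}$.

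The main step of the proof is Proposition 7, which shows that local averages of the displacement nearly satisfy the mean value property. Its divergence part follows from conservation of mass. For its curl part, we move one sample along a volume-preserving flow. This leaves the law of the sample unchanged, so by concentration of measure it cannot lower the optimal cost by much.

Our results concern the interior of regular regions. They do not describe the error at the boundary of the support or at singularities of $T$. We bound $\kappa_d$ explicitly, but do not evaluate it in closed form.

**Outline.** Section 2 states the main results and reduces them to a local model. Sections 3 and 4 prove the upper and lower bounds in this model. Appendix A treats the variational problem (1).

### 1.3. Related Work

The rate $n^{-2/d}$ for the empirical cost is due to Chizat et al. (2020) in the quadratic case and to Manole and Niles-Weed (2024) for smooth convex costs. Hundrieser, Staudt and Munk (2024) extended it to semi-concave costs. More recently, Xu (2026) found the exact bias for distinct planar measures, and González-Sanz, Mordant and Sheng (2026) studied empirical potentials.

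For the quadratic cost and globally regular maps, mean-square bounds on empirical couplings appear in Deb, Ghosal and Sen (2021) and Manole et al. (2024). Uniform consistency underlies the theory of transport ranks and quantiles (Chernozhukov et al., 2017; Hallin et al., 2021). Ghosal and Sen (2022) derived local uniform rates by interpolation from $L^2$.

For uniform samples and $d\ge3$, Shor and Yukich (1991) showed that the matching which *minimizes* the longest edge achieves the order $\ell_n$. For the quadratic matching, D'Achille, Mattesini and Trevisan (2026) bound the longest edge by $n^{-2/(d(d+2))+o(1)}$.

The closest analytic work is the large-scale regularity theory of Goldman, Huesmann and Otto (2021), which controls averaged displacements when one marginal is the Lebesgue measure. Goldman, Koch and Trevisan (2026) develop such a theory for power costs, and deduce higher integrability of the edge lengths for two uniform samples on the torus. We are not aware of an earlier exact limit for the longest edge when $d\ge3$, or of a sharp uniform rate for the matching between distinct measures.

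Several ideas below are borrowed. The linearized picture of the matching goes back to Caracciolo et al. (2014) and Ambrosio, Stra and Trevisan (2019), and radial averages of the displacement are used by Goldman, Huesmann and Otto. Our blow-up argument is in the style of Simon (1997). The entropy count is that of Erdős–Rényi laws (see Deheuvels and Mason, 1992). Combining a law-preserving deformation with concentration is familiar from disordered systems (for example, Dembin et al., 2024). The integral of $\sqrt J$ is a case of the pseudo-Riemannian volume of Kim, McCann and Warren (2010).

### 1.4. Notation and Further Background

Throughout, $d\ge3$ and $\alpha\in(0,1)$. We write $B(z,r)$ for an open ball and $|E|$ for Lebesgue measure. Matrices carry the operator norm. Constants $C$ may depend on the measures and the cost, but not on $n$. The marginals of a Radon measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$ are $\gamma^1,\gamma^2$. We apply $H$ to a measure through its density, with $H=\infty$ if there is none. Recall the duality formula
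$$H(\gamma^1)=\sup_{p\in\mathcal C_c(\mathbb R^d)}\Big\{\int p\,d\gamma^1-\int(e^p-1)\Big\}.\tag{2}$$

By Rockafellar's theorem, a cyclically monotone set lies in the subdifferential $\partial\Phi$ of a lower semi-continuous convex function. Suppose that $\Phi$ and its conjugate $\Phi^*$ are finite, that $\gamma$ is concentrated on $\partial\Phi$, and that $\gamma^2$ has a density. Then $x=\nabla\Phi^*(y)$ for $\gamma$-almost every $(x,y)$, and hence
$$\gamma^1(E)=\gamma^2(\partial\Phi(E))\quad\text{for all Borel sets }E.\tag{3}$$

**Lemma 1.**

(i) (Jörgens–Calabi–Pogorelov; Caffarelli and Li, 2003) *Let $\Phi:\mathbb R^d\to\mathbb R$ be convex. If $|\partial\Phi(E)|=|E|$ for all Borel sets $E$, then $\Phi$ is a quadratic polynomial. If this holds for all $E$ outside some ball, then $\Phi$ differs from a quadratic polynomial by $O(\|x\|^{2-d})$ at infinity.*

(ii) (Dacorogna and Moser, 1990) *A positive $\mathcal C^{0,\alpha}$ function on a closed ball is the Jacobian determinant of a $\mathcal C^{1,\alpha}$ diffeomorphism onto another ball.*

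(iii) *Let $\gamma$ have Lebesgue marginals and be concentrated on a cyclically monotone set $S$ on which $y-x$ is bounded. Then $y-x$ is constant on $S$.*

Caffarelli and Li state (i) for viscosity solutions, which include the Alexandrov solutions used here (Gutiérrez, 2001, Chapter 1). To prove (iii), take $\partial\Phi\supseteq S$. Both projections of $S$ are dense, so $\Phi$ and $\Phi^*$ are finite. By (3) and (i), $\nabla\Phi$ is affine. Since $y-x$ is bounded, it is a translation.

## 2. Exact Asymptotics on Regular Sets

We impose two conditions.

**(H0)** The cost $c$ is nonnegative and locally $\mathcal C^{2,\alpha}$ on a neighborhood of $\mathcal X\times\mathcal Y$. It is *twisted*: $\nabla_xc(x,\cdot)$ is injective on $\mathcal Y$ for every $x\in\mathcal X$, and $\nabla_yc(\cdot,y)$ is injective on $\mathcal X$ for every $y\in\mathcal Y$. Either $\mathcal X,\mathcal Y$ are compact, or $c(x,y)=\|x-y\|^p$ with $p\ge2$ and $\mu,\nu$ have finite $p$-th moments.

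**(H1)** $\mathbb E\,\mathcal T_c(\mu_n,\nu_n)-\mathcal T_c(\mu,\nu)=o(\ell_n^2)$.

Under (H0), the bias in (H1) is $O(n^{-2/d})$ in each of the following cases.

* $d\ge5$ and the supports are compact. See Manole and Niles-Weed (2024, Theorem 2), and Hundrieser, Staudt and Munk (2024, Section 3) for general $\mathcal C^2$ costs.
* $d\ge5$, $c=\|x-y\|^p$ with $p\ge2$, and for some $s>0$ both measures integrate $\exp(s\|x\|^s)$ and give each ball $B(x,1)$ mass at least $s\exp(-\|x\|^2/s)$ (Manole and Niles-Weed, 2024, Corollary 13).
* $d\ge3$, $c$ is quadratic, and $\mu=\nu$ is uniform on a cube (see Goldman and Trevisan, 2021).

Fix an optimal coupling $\pi$. We call an open set $\Omega\subseteq\mathcal X$ *regular* if the following hold.

1. $\mu$ has a positive, locally $\mathcal C^{0,\alpha}$ density $f_\mu$ on $\Omega$.
2. The support of $\pi$ contains the graph of a locally $\mathcal C^{1,\alpha}$ diffeomorphism $T$ from $\Omega$ onto an open set $\Omega'$.
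3. The matrix $\nabla^2_{yx}c=(\partial_{y_i}\partial_{x_j}c)_{ij}$ is invertible on this graph.

We will see that $\nu$ then has a density $f_\nu$ on $\Omega'$, and that the matrices
$$M(x)=-\nabla^2_{yx}c(x,T(x))\,DT(x)^{-1},\qquad Q(x)=\Big(\frac{f_\nu(T(x))^2}{\det M(x)}\Big)^{1/d}M(x)$$
are symmetric and positive definite.

**Theorem 2.** *Let $d\ge3$, and assume (H0) and (H1). Let $\Omega$ be regular, and let $K\subseteq\Omega$ be a nonempty compact set which is the closure of its interior. For any measurable choice of optimal permutations,*
$$\Big\{\Big(X_i,\frac{Y_{\sigma(i)}-T(X_i)}{\ell_n}\Big):X_i\in K\Big\}\longrightarrow\big\{(x,e):x\in K,\ e^\top Q(x)e\le\kappa_d^2\big\}$$
*in probability, in the Hausdorff distance. In particular, in probability,*
$$\Delta_n(K)/\ell_n\longrightarrow\kappa_d\max_{x\in K}\|Q(x)^{-1}\|^{1/2}.$$

Thus the rescaled errors fill out a field of ellipsoids. For the quadratic cost, $Q=(f_\mu\cdot f_\nu\circ T)^{1/d}DT^{-1}$, which gives the formula in Section 1.2. The next result shows that the extreme errors are strictly larger than holes in the sample would explain.

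**Proposition 3.** *For $d\ge3$,*
$$1<\omega_d^{1/d}\kappa_d\le2+\frac2{\sqrt{d(d-2)}}.$$

The proof is in Appendix A. For nondegenerate costs, the regularity of $T$ need not be assumed.

**Corollary 4 (Arbitrary Domains).** *Let $d\ge5$. Let $\mu,\nu$ have locally $\mathcal C^{0,\alpha}$ densities, bounded away from zero and infinity, on bounded open sets. Assume (H0), and that $\nabla^2_{yx}c$ is invertible on $\mathcal X\times\mathcal Y$. Then the conclusion of Theorem 2 holds on an open set $\Omega$ with $\mu(\Omega)=1$.*

*Proof.* Under these hypotheses, De Philippis and Figalli (2015, Theorem 1.3) show that the optimal map is a locally $\mathcal C^{1,\alpha}$ diffeomorphism once a relatively closed null set is removed from each domain. Condition (H1) holds because $d\ge5$. ∎

**Corollary 5 (The Longest Edge).** *Let $d\ge3$. Match two independent uniform samples of size $n$ on $\mathbb R^d/\mathbb Z^d$ optimally for the squared distance. The length of the longest edge, divided by $\ell_n$, converges to $\kappa_d$ in probability.*

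### 2.1. A Local Model

Fix $\rho>0$, and write $B_k=B(0,k\rho)$ and $B=B_5$. Suppose that two independent i.i.d. samples take values in measurable spaces which each contain a copy of $B$, and that both laws restrict to Lebesgue measure on $B$. Let $\sigma$ be optimal for a nonnegative measurable cost $D$. We assume the following.

**(L1)** There are uniformly continuous functions $\theta$ and $A$ on $B$, where $\theta$ is bounded away from zero and infinity, and $A(z)$ is a symmetric matrix with determinant one and eigenvalues in $[1/2,2]$, such that
$$\big|D(x,y)-\theta(z)\|A(z)(y-x)\|^2\big|\le Cr^\alpha\|y-x\|^2\quad\text{for } z\in B,\ x,y\in B\cap B(z,r).$$

**(L2)** There is a sequence $\delta_n\to0$ such that, with probability tending to one:

* (a) $n^{-1}\sum_iD(X_i,Y_{\sigma(i)})\le\delta_n\ell^2$;
* (b) every edge $(x,y)$ with an endpoint in $B_4$ has both endpoints in $B$, and $\|y-x\|\le\delta_n$.

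**Theorem 6.** *Assume (L1) and (L2), and let $\epsilon>0$.*

(i) *With probability tending to one, every edge with $x\in B_1$ satisfies $\|A(x)(y-x)\|\le(\kappa_d+\epsilon)\ell$.*

(ii) *Let $O\subseteq B_1$ be open and nonempty, and let $\|e\|<\kappa_d$. With probability tending to one, some edge satisfies $x\in O$ and $\|A(x)(y-x)/\ell-e\|<\epsilon$.*

### 2.2. Proofs of Theorem 2 and Corollary 5

**Step 1: The reduced cost.** By Kantorovich duality (Villani, 2009, Theorem 5.10), there are $c$-conjugate optimal potentials $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$. Set
$$D(x,y)=c(x,y)-\varphi(x)-\psi(y).$$
This function is nonnegative and lower semi-continuous, and it vanishes on the support of $\pi$. The potentials are almost surely finite at the sample points, so $D$ and $c$ have the same optimal permutations.

For $x,x'\in\Omega$,
$$c(x',T(x'))-c(x,T(x'))\le\varphi(x')-\varphi(x)\le c(x',T(x))-c(x,T(x)).$$
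Hence $\nabla\varphi(x)=\nabla_xc(x,T(x))$, and $\varphi$ is locally $\mathcal C^{2,\alpha}$ on $\Omega$. The same holds for $\psi$ on $\Omega'$.

If $D(x,y)=0$ with $x\in\Omega$, then $\nabla_xc(x,y)=\nabla\varphi(x)$, so $y=T(x)$ by the twist condition. A symmetric statement holds for $y\in\Omega'$. In particular, $T$ pushes $\mu|_\Omega$ onto $\nu|_{\Omega'}$, which therefore has a positive, locally $\mathcal C^{0,\alpha}$ density.

Differentiating $\nabla_yD(x,T(x))=0$ gives $\nabla^2_{yy}D(x,T(x))=M(x)$. This matrix is invertible and is a Hessian at a minimum, so it is symmetric and positive definite.

**Step 2: Coordinates.** Fix $x_*\in\Omega$. Lemma 1(ii) gives a $\mathcal C^{1,\alpha}$ diffeomorphism $\Theta$ near $T(x_*)$ with Jacobian $f_\nu$ and $\Theta(T(x_*))=0$. Use the coordinates $\Theta\circ T$ for the first sample and $\Theta$ for the second. Both laws become Lebesgue measure on a small ball $B$.

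Taylor expansion of $D(x,\cdot)$ at $T(x)$ gives the inequality in (L1), where $\theta$ and $A$ are defined by
$$\theta A^2=\tfrac12D\Theta^{-\top}M\,D\Theta^{-1},\qquad\det A=1.$$
After composing $\Theta$ with a linear map of determinant one, we have $A(0)=I$. The eigenvalue bounds follow on shrinking $B$. Note that
$$(A\,D\Theta)^\top(A\,D\Theta)=Q.\tag{4}$$

**Step 3: Verification of (L2).** The expectation of $n^{-1}\sum_iD(X_i,Y_{\sigma(i)})$ is the bias in (H1). So (a) follows from Markov's inequality.

For (b), intersect with events of probability tending to one on which the Prokhorov distances from $\mu_n$ to $\mu$ and from $\nu_n$ to $\nu$ tend to zero. Take any sequence of outcomes in these events, along a subsequence of $n$. After enlarging $\delta_n$, it suffices to show that edges $(x_n,y_n)$ with $x_n\to x\in\Omega$ satisfy $y_n\to T(x)$. The statement with the samples exchanged is symmetric.

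Any weak limit of the empirical couplings is a coupling of $\mu,\nu$ concentrated on $\{D=0\}$. By Step 1, its support contains the graph of $T$. So each $(x',T(x'))$ with $x'\in\Omega$ is a limit of edges $(x_n',y_n')$. Optimality gives
$$c(x_n,y_n)-c(x_n',y_n)\le c(x_n,y_n')-c(x_n',y_n').$$
The sequence $y_n$ is bounded. Otherwise $c$ is a power cost, and taking $x'-x$ in a limiting direction of $y_n$ makes the left side diverge to $+\infty$. Any limit point $y$ of $y_n$ then satisfies
$$c(x,y)-c(x',y)\le c(x,T(x'))-c(x',T(x')),\qquad x'\in\Omega.$$
Letting $x'\to x$ from all directions gives $\nabla_xc(x,y)=\nabla_xc(x,T(x))$. Hence $y=T(x)$.

**Step 4: Conclusion.** Cover $K$ by finitely many coordinate balls $B_1$. In the original variables, the vector $A(x)(y-x)$ of Theorem 6 equals $(A\,D\Theta+o(1))(Y_{\sigma(i)}-T(X_i))$.

By (4) and Theorem 6(i), the random set in Theorem 2 lies in any given neighborhood of its claimed limit with probability tending to one. By Theorem 6(ii), it meets any given neighborhood of a point $(x,e)$ with $x$ interior to $K$ and $e^\top Q(x)e<\kappa_d^2$. Such points are dense in the compact limit set. This proves Theorem 2.

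For Corollary 5, let $D$ be the squared distance, and take $\theta=1$ and $A=I$. Condition (a) follows from the bound for the cube cited above. As in Step 3, every diagonal point is a limit of edges. So a limit $(x,y)$ of edges satisfies $D(x,y)\le D(x,p)+D(p,y)$ for all $p$. Taking $p$ to be a midpoint gives $x=y$, which proves (b). Theorem 6 now applies on a finite cover of the torus. ∎

## 3. Upper Bounds

We work in the local model. For $x,z\in B$, write
$$x^z=A(z)(x-z),\qquad E(z,r)=\{x:\|x^z\|<r\}.$$
Test functions of $x^z$ are taken to vanish at sample points outside $B$. Define a grid and a set of scales by
$$\mathcal G_n=B_3\cap\frac{\ell}{\log n}\mathbb Z^d,\qquad\mathcal S_n=\{2^k\ell:k\ge0\}\cap\Big(0,\frac{\rho}{4\sqrt d}\Big].$$
The grid has $O(n(\log n)^{d-1})$ points.

By Bernstein's inequality and a union bound, the following holds for both samples with probability tending to one. For all $z\in\mathcal G_n$ and all boxes $P$ with vertices in $n^{-1}\mathbb Z^d$ and $z+A(z)^{-1}P\subseteq B$,
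$$\big|\#\{i:X_i^z\in P\}-n|P|\big|\le C\big(\sqrt{n|P|\log n}+\log n\big).\tag{5}$$
Since $nr^d\ge\log n$ for $r\in\mathcal S_n$, each set $E(z,r)$ then contains at most $N_r=C_1nr^d$ points of either sample.

### 3.1. An Approximate Mean Value Property

Fix a nonnegative radial function $\eta\in\mathcal C_c^\infty(B(0,1))$ with integral one, and let $\eta_r=r^{-d}\eta(\cdot/r)$. Define the mean displacement
$$m(z,r)=\frac1n\sum_{\text{edges }(x,y)}\eta_r(y^z)\,(y^z-x^z).$$
Let $L(z,r)$ be the largest value of $\|y^z-x^z\|$ over edges with an endpoint in $E(z,r)$. Set $L(z,r)=\infty$ if one of these edges has an endpoint outside $B$.

**Proposition 7.** *With probability tending to one, the following holds for all $z\in\mathcal G_n$ and all $\lambda\le r$ in $\mathcal S_n$. If $L(z,r)\le\lambda$, then*
$$\|m(z,r/2)-m(z,r)\|\le C\lambda\big\{(\lambda/r)^{1/4}+r^{\alpha/2}\big\}.$$

*Proof.* Fix $z,r,\lambda$ and a signed coordinate vector $e$. We bound the component along $e$ from below, on the event (5) and outside an event of probability $O(n^{-3})$. A union bound then gives the claim. Put
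$$\varepsilon=r\sqrt{\frac{\log n}{nr^d}}=\ell\,(\ell/r)^{d/2-1}\le\lambda(\lambda/r)^{1/2},\tag{6}$$
where the inequality uses $d\ge3$.

The function $\eta_{1/2}-\eta_1$ is radial and has integral zero. By Newton's theorem, it equals $\Delta\chi$ for some $\chi\in\mathcal C_c^\infty(B(0,1))$. Let $\zeta=\partial_e\chi$ and $\xi=(\Delta\chi)e-\nabla\zeta$. Then $\operatorname{div}\xi=0$, and
$$\langle e,m(z,r/2)-m(z,r)\rangle=\frac1{nr^d}\sum_{\text{edges}}\big\langle(\nabla\zeta+\xi)(y^z/r),\,y^z-x^z\big\rangle.\tag{7}$$

**Step 1: The gradient term.** Every sample point belongs to exactly one edge, so
$$\sum_{\text{edges}}\big[\zeta(y^z/r)-\zeta(x^z/r)\big]=\sum_{i=1}^n\big[\zeta(Y_i^z/r)-\zeta(X_i^z/r)\big].$$
The terms on the right are independent, centered and bounded, with variance $O(r^d)$. Outside an event of probability $n^{-3}$, their sum is $O(\sqrt{nr^d\log n})$.

At most $2N_r$ edges contribute on the left. When $L(z,r)\le\lambda$, each contributes
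$$r^{-1}\langle\nabla\zeta(y^z/r),y^z-x^z\rangle+O(\lambda^2/r^2).$$
Hence the part of (7) involving $\nabla\zeta$ is $O(\varepsilon+\lambda^2/r)$, which is within the claimed bound.

**Step 2: Conditioning.** Condition on the first sample, on the set $\mathcal J=\{j:Y_j\in E(z,r)\}$, and on $(Y_j)_{j\notin\mathcal J}$. We may assume that $N=\#\mathcal J\le N_r$. The vector $w=(Y_j^z)_{j\in\mathcal J}$ is now uniform on $B(0,r)^N$. Let $\mathcal K(w)$ be the optimal total cost $\sum_iD(X_i,Y_{\sigma(i)})$.

The law of $w$ is the image of a standard Gaussian measure under a $Cr$-Lipschitz map, obtained by radial rearrangement in each factor. By Gaussian concentration, any two sets of probability at least $n^{-3}$ therefore contain points at Euclidean distance at most
$$Cr\sqrt{\log n}\le C\sqrt{N_r}\,\varepsilon.\tag{8}$$

Let $\delta=C_0\lambda\{(\lambda/r)^{1/4}+r^{\alpha/2}\}$. Let $\mathcal B$ be the set of $w$ for which some optimal permutation matches the points $Y_j$, $j\in\mathcal J$, to points $x_j\in B$ such that the vectors $s_j=w_j-x_j^z$ satisfy
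$$\max_j\|s_j\|\le\lambda,\qquad\sum_j\langle\xi(w_j/r),s_j\rangle\le-N_r\delta.$$
It remains to show that $\mathcal B$ has conditional probability less than $2n^{-3}$ when $C_0$ is large. Suppose that it does not.

**Step 3: The divergence-free term.** A median of $\mathcal K$ on $\mathcal B$ gives subsets $\mathcal B_-,\mathcal B_+\subseteq\mathcal B$, each of probability at least $n^{-3}$, with $\sup_{\mathcal B_-}\mathcal K\le\inf_{\mathcal B_+}\mathcal K$.

Let $\Psi_t$ be the flow of $\xi(\cdot/r)$, applied to every $w_j$. It preserves the law of $w$. It moves each point by at most $Ct$, and
$$\Psi_t(w_j)=w_j+t\xi(w_j/r)+O(t^2/r).$$
For any $t>0$, apply (8) to $\Psi_t(\mathcal B_-)$ and $\mathcal B_+$. We obtain $w\in\mathcal B_-$ and $w'\in\mathcal B_+$ with $\|w'-\Psi_t(w)\|\le C\sqrt{N_r}\varepsilon$. Writing $h=w'-w$, we have
$$\sum_j\langle s_j,h_j\rangle\le N_r\big(-t\delta+C\lambda t^2/r+C\lambda\varepsilon\big),\qquad\|h\|^2\le CN_r(t^2+\varepsilon^2).$$

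Use the permutation associated with $w$ as a competitor for $w'$. Only the edges indexed by $\mathcal J$ change, and their endpoints lie in $E(z,2r)$. By (L1),
$$0\le\frac{\mathcal K(w')-\mathcal K(w)}{\theta(z)}\le2\sum_j\langle s_j,h_j\rangle+C\|h\|^2+CN_rr^\alpha\lambda^2.$$
Since $\varepsilon\le\lambda\le r$, it follows that
$$2t\delta\le C_2(t^2+\lambda\varepsilon+r^\alpha\lambda^2),$$
where $C_2$ does not depend on $t$ or $C_0$. Taking $t=\delta/C_2$ gives $\delta^2\le C_2^2(\lambda\varepsilon+r^\alpha\lambda^2)$. By (6), this is impossible when $C_0>C_2$. ∎

We need one further event. Fix a sequence $(p_k,q_k)$ in $\mathcal C_c(\mathbb R^d)^2$ which contains, for each integer $R$, a uniformly dense subset of the pairs supported in $B(0,R)$. Consider those $k\le\log n$ for which the supports lie in $B(0,\log n)$. Since $n\ell^d=\log n$ and $\det A=1$, the sum
$$\Lambda_k(z)=\sum_ip_k(X_i^z/\ell)+\sum_jq_k(Y_j^z/\ell)$$
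satisfies $\log\mathbb Ee^{\Lambda_k(z)}\le(\log n)\int(e^{p_k}+e^{q_k}-2)$. By Markov's inequality, outside an event of probability $O((\log n)^de^{-\sqrt{\log n}})$,
$$\frac{\Lambda_k(z)}{\log n}-\int(e^{p_k}+e^{q_k}-2)\le1+\frac1{\sqrt{\log n}}\tag{9}$$
for all such $k$ and all $z\in\mathcal G_n$.

Let $\mathcal A_n$ be the intersection of the events in (L2), (5), (9) and Proposition 7, so that $\mathbb P(\mathcal A_n)\to1$. The rest of this section is deterministic. It concerns arbitrary sequences of outcomes in $\mathcal A_n$, along subsequences of $n$.

We first sum Proposition 7 over scales. Set
$$\varrho_n(\lambda)=\delta_n^{1/(2d)}(\ell/\lambda)^{2/d}+\sqrt\lambda .$$

**Lemma 8.** *Let $z_n\in\mathcal G_n$ and $\lambda_n\in\mathcal S_n$ satisfy $\lambda_n\to0$ and $L(z_n,\varrho_n(\lambda_n))\le\lambda_n$. Then for every $R\in\{1,2,4,\dots\}$,*
$$\limsup_n\|m(z_n,R\lambda_n)\|/\lambda_n\le CR^{-1/4}.$$

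*Proof.* Let $r_n$ be the largest scale not exceeding $\varrho_n(\lambda_n)$. Then $r_n\to0$ and $r_n/\lambda_n\to\infty$. By (L1), the edges with an endpoint in $E(z_n,r_n)$ satisfy $\|y-x\|^2\le CD(x,y)$. So Cauchy–Schwarz, (5) and (L2)(a) give
$$\|m(z_n,r_n)\|\le Cr_n^{-d/2}\delta_n^{1/2}\ell\le C\delta_n^{1/4}\lambda_n.$$
By Proposition 7, the increments between the scales $R\lambda_n$ and $r_n$ total at most $C\lambda_n(R^{-1/4}+r_n^{\alpha/2})$. ∎

### 3.2. The Order of the Longest Edge

Suppose that $z_n\in\mathcal G_n$, $\lambda_n\in\mathcal S_n$, $\lambda_n\to0$ and $L(z_n,\sqrt{\lambda_n})=O(\lambda_n)$. The *blow-up at $z_n$ and scale $\lambda_n$* is the measure
$$\gamma_n=\frac1{n\lambda_n^d}\sum\delta_{(x^{z_n}/\lambda_n,\ y^{z_n}/\lambda_n)},$$
where the sum is over edges with an endpoint in $E(z_n,\sqrt{\lambda_n})$.

By (5), these measures are locally bounded. Along a subsequence, $\gamma_n$ converges vaguely to a measure $\gamma$, and its support converges in the sense of Kuratowski to a set $S\supseteq\operatorname{supp}\gamma$. The limit has three properties.

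* The displacement $y-x$ is bounded on $S$. Consequently, the marginals of $\gamma$ are the vague limits of the two rescaled samples.
* $S$ is cyclically monotone. Indeed, permuting the endpoints of finitely many edges cannot lower their total cost. By (L1), this inequality, divided by $\theta(z_n)\lambda_n^2$, converges to the corresponding inequality for the squared distance.
* If $\lambda_n/\ell\to\infty$, then both marginals are Lebesgue measure, by (5).

**Proposition 9.** *There is a constant $L_*$ such that, on $\mathcal A_n$ for all large $n$, every edge with an endpoint in $B_2$ has length at most $L_*\ell$.*

*Proof.* Otherwise there is a sequence of such edges whose lengths, divided by $\ell$, diverge. We first replace them by edges which are locally almost longest.

Given a current edge $(x,y)$ of length $t$, look for an edge of length greater than $2t$ with an endpoint within $10\varrho_n(t)$ of $x$. If there is one, move to it and repeat. While we remain in $B_4$, the lengths grow geometrically within $[\ell,\delta_n]$. The total distance travelled is therefore $O(\delta_n^{1/(2d)}+\sqrt{\delta_n})=o(1)$. So the procedure stops at an edge $(x_n,y_n)$ in $B_{5/2}$ whose length $t_n$ satisfies $t_n/\ell\to\infty$.

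Let $z_n$ be a grid point nearest to $x_n$, and choose $\lambda_n\in\mathcal S_n\cap[4t_n,8t_n)$. Since $\varrho_n(\lambda_n)\le3\varrho_n(t_n)$, the stopping rule gives $L(z_n,\varrho_n(\lambda_n))\le\lambda_n$.

Take a limit $(\gamma,S)$ of the blow-ups at $z_n$ and scale $\lambda_n$. By Lemma 1(iii), $y-x$ equals a constant vector $e$ on $S$. The chosen edges show that $\|e\|\ge1/16$. On the other hand,
$$m(z_n,R\lambda_n)/\lambda_n\longrightarrow\int\eta_R(y)(y-x)\,d\gamma=e$$
for every $R$. This contradicts Lemma 8 when $R$ is large. ∎

### 3.3. The Sharp Constant

Limits at scale $\ell$ need not be smooth, so we extend the functional $\mathcal I$. Let $\mathcal P$ be the set of convex functions $\Phi:\mathbb R^d\to\mathbb R$ such that $y-x\to0$ as $(x,y)\to\infty$ within $\partial\Phi$. The conjugate of such a function is also finite.

We use Minty's parametrization. For each $w\in\mathbb R^d$ there is exactly one $(x,y)\in\partial\Phi$ with $x+y=2w$, given by $x=\operatorname{prox}_\Phi(2w)$. The proximal map is $1$-Lipschitz and is the gradient of a convex function. We may therefore write
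$$x(w)=w-\nabla u(w),\qquad y(w)=w+\nabla u(w),\tag{10}$$
where $\nabla u$ is $1$-Lipschitz. Define
$$J_\pm=\det(I\pm\nabla^2u),\qquad\mathcal I[\Phi]=\int\big(\sqrt{J_+}-\sqrt{J_-}\big)^2dw .$$
If $\Phi=\frac12\|\cdot\|^2+v$ with $v\in\mathcal V$, then $dx=J_-dw$ and $\det\nabla^2\Phi=J_+/J_-$. So $\mathcal I[\Phi]=\mathcal I(v)$.

**Proposition 10.** *For every $\Phi\in\mathcal P$ and $(x,y)\in\partial\Phi$, we have $\|y-x\|\le\kappa_d\,\mathcal I[\Phi]^{1/d}$.*

The proof is in Appendix A. By Proposition 9, blow-ups at scale $\ell$ are defined at all points $z_n\in\mathcal G_n\cap B_{3/2}$.

**Proposition 11.** *Let $(\gamma,S)$ be a limit of such blow-ups. Then $S\subseteq\partial\Phi$ for some $\Phi\in\mathcal P$ with $\mathcal I[\Phi]\le1$.*

*Proof.* By (9) and (2), the marginals of $\gamma$ have densities $a,b$ with $H(a)+H(b)\le1$.

**Step 1: Behavior at infinity.** Fix a power of two $\lambda_*\ge\max(1,2L_*)$ and a point $p\in\mathbb R^d$. Apply Lemma 8 at scale $\lambda_*\ell$, at grid points nearest to $z_n+\ell A(z_n)^{-1}p$. Since $A$ is uniformly continuous, we obtain
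$$\Big\|\int\eta_{R\lambda_*}(y-p)(y-x)\,d\gamma\Big\|\le C\lambda_*R^{-1/4}\tag{11}$$
for all $p$ and all powers of two $R$.

Translate $\gamma$ by $(-p,-p)$ and let $p\to\infty$. Since $H(a)+H(b)<\infty$, the translated densities converge to one in $L^1_{\rm loc}$. By Lemma 1(iii), every vague limit of the translates has constant displacement. By (11), this constant is zero. Hence
$$\operatorname{dist}\big((p,p),S\big)\to0\quad\text{as }p\to\infty.\tag{12}$$

Take $\partial\Phi\supseteq S$. The domain of $\Phi$ is convex, so by (12) it is $\mathbb R^d$. Suppose that points $(x,y)\in\partial\Phi$ tend to infinity with $\|y-x\|\ge\epsilon$. Choose $p\to\infty$ on the segment $[x,y]$, at distance at least $\epsilon/2$ from both ends. By (12), there are $(x',y')\in S$ within $o(1)$ of $(p,p)$. Eventually $\langle x'-x,y'-y\rangle<0$, which contradicts monotonicity. Thus $\Phi\in\mathcal P$.

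**Step 2: The entropy bound.** The maps in (10) are Lipschitz and onto. Almost every point has exactly one preimage under each, because $\Phi$ and $\Phi^*$ are differentiable almost everywhere. By the area formula, they send $J_-dw$ and $J_+dw$, respectively, to Lebesgue measure. The image of $\gamma$ under $(x,y)\mapsto(x+y)/2$ therefore has density
$$q=a(x(w))J_-=b(y(w))J_+ .$$
In particular, $q=0$ where $J_-J_+=0$. Changing variables,
$$H(a)+H(b)=\int\Big(q\log\frac{q^2}{J_-J_+}-2q+J_-+J_+\Big)dw .$$
The integrand is smallest at $q=\sqrt{J_-J_+}$. Hence $\mathcal I[\Phi]\le H(a)+H(b)\le1$. ∎

*Proof of Theorem 6(i).* Suppose that the bound fails on $\mathcal A_n$ for infinitely many $n$. Blow up at scale $\ell$, at grid points nearest to the offending points $x$. The limit set $S$ contains a point $(0,e)$ with $\|e\|\ge\kappa_d+\epsilon$. This contradicts Propositions 10 and 11. ∎

## 4. Lower Bounds

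Fix $e$ with $\|e\|<\kappa_d$. By scaling, translating and rotating a near-maximizer in (1), we find $v\in\mathcal V$ with $\mathcal I(v)<1$ and $\nabla v(0)=e$. If $e=0$, take $v=0$. Put
$$\Phi_0=\tfrac12\|\cdot\|^2+v,\qquad J=\det\nabla^2\Phi_0,\qquad a=\sqrt J,\qquad b=J^{-1/2}\circ(\nabla\Phi_0)^{-1}.$$
The densities $a,b$ are smooth, positive, and equal to one outside a compact set. The map $\nabla\Phi_0$ sends $a$ to $b$, and $H(a)+H(b)=\mathcal I(v)$.

We show that these densities occur somewhere in the sample, and then that they determine the matching there.

**Lemma 12.** *Let $O'\subseteq B_1$ be an open ball. There are events $\mathcal A_n'$ with $\mathbb P(\mathcal A'_n)\to1$ and the following property. For every sequence of outcomes in $\mathcal A_n'$, there are $z_n\in\mathcal G_n\cap O'$ such that, vaguely,*
$$\frac1{\log n}\sum_i\delta_{X_i^{z_n}/\ell}\to a\,dx,\qquad\frac1{\log n}\sum_j\delta_{Y_j^{z_n}/\ell}\to b\,dy.$$

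*Proof.* By a diagonal argument, it suffices to treat finitely many test functions and a fixed tolerance. Let $B(0,R)$ contain their supports and those of $a-1$ and $b-1$. Add the indicator of this ball to the test functions. Call $z$ *successful* if all the corresponding integrals are within the tolerance of their desired limits. Choose at least $n/(C\log n)$ grid points $z\in O'$ with disjoint sets $E(z,R\ell)$.

First replace the sample sizes by independent Poisson variables of mean $n$. The successes are then independent. In each window, the rescaled samples are independent Poisson processes of intensity $\log n$ on $B(0,R)$.

Change these intensities to $a\log n$ and $b\log n$. Under the new law, the probability of success tends to one. Moreover, the log-likelihood ratio divided by $\log n$ tends in probability to $H(a)+H(b)$. Under the original law, each point is therefore successful with probability at least $n^{-\mathcal I(v)-o(1)}$. Since $\mathcal I(v)<1$, some point is successful with probability tending to one.

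Select the first successful window, which contains $O(\log n)$ points. To return to samples of size $n$, we add $O_{\mathbb P}(\sqrt n)$ independent points to each sample, or delete a uniformly chosen subset of that size. The conditional probability that this changes the selected window is $O_{\mathbb P}(\log n/\sqrt n)$. ∎

**Lemma 13.** *Let $\gamma$ have marginal densities $a,b$ and be concentrated on $\partial\Phi$, where $\Phi\in\mathcal P$. Then $\nabla\Phi=\nabla\Phi_0$ almost everywhere.*

*Proof.* For sets $E$ far from the origin, $a=1$ on $E$ and $b=1$ on $\partial\Phi(E)$. So (3) gives $|\partial\Phi(E)|=|E|$. By Lemma 1(i), $\Phi$ is asymptotic to a quadratic polynomial. Since $\Phi\in\mathcal P$, this polynomial is $\frac12\|x\|^2$ plus a constant, which we may take to be zero.

For $(x,y)\in\partial\Phi$,
$$\Phi^*(y)-\tfrac12\|y\|^2=\tfrac12\|x\|^2-\Phi(x)-\tfrac12\|x-y\|^2.$$
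Hence the continuous function $g=\Phi_0^*-\Phi^*$ tends to zero at infinity. The Fenchel–Young inequality gives, for almost every $x$,
$$g(\nabla\Phi(x))\ge\Phi(x)-\Phi_0(x)\ge g(\nabla\Phi_0(x)).\tag{13}$$
The first inequality is an equality only if $\nabla\Phi(x)=\nabla\Phi_0(x)$.

Let $G_\epsilon(t)=\operatorname{sign}(t)(|t|-\epsilon)_+$. This function is nondecreasing, and $G_\epsilon\circ g$ has compact support. Both gradients send $a$ to $b$. So $G_\epsilon(g(\nabla\Phi))$ and $G_\epsilon(g(\nabla\Phi_0))$ have the same finite integral against $a$, and by (13) they agree almost everywhere. Letting $\epsilon\to0$ gives equality in (13). ∎

*Proof of Theorem 6(ii).* Apply Lemma 12 to a ball $O'$ whose closure lies in $O$. Suppose that the claim fails on $\mathcal A_n\cap\mathcal A_n'$ for infinitely many $n$. Blow up at scale $\ell$ at the points $z_n$.

The limit $\gamma$ has marginal densities $a,b$. By Proposition 11 and Lemma 13, it is concentrated on the graph of $\nabla\Phi_0$. Since $a>0$, its support contains $(0,e)$. There are therefore edges with $(x^{z_n},y^{z_n})/\ell\to(0,e)$. They eventually satisfy the claim, which is a contradiction. ∎

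## Appendix A. Omitted Proofs from Sections 2 and 3

For a symmetric matrix $U$ with $\|U\|\le1$, set
$$F(U)=\sqrt{\det(I+U)}-\sqrt{\det(I-U)},\qquad N(U)=\det(I+U)+\det(I-U)-2.$$
Then
$$F(U)^2-N(U)=2\Big(1-\sqrt{\det(I-U^2)}\Big)\ge\|U\|^2,\qquad|F(U)-\operatorname{tr}U|\le C\|U\|^2.\tag{14}$$

The function $N$ is a linear combination of principal minors of order at least two. The rows of a cofactor matrix of a Lipschitz map are divergence-free, so we may integrate these minors by parts. If $\nabla u$ is $1$-Lipschitz and $U=\nabla^2u$, this gives, for every $\tau\in\mathcal C_c^\infty$ and $p\in\mathbb R^d$,
$$\Big|\int\tau^2N(U)\Big|\le C\int|\tau|\,\|\nabla\tau\|\,\|\nabla u-p\|\,\|U\|.\tag{15}$$

### A.1. The Upper Bound in Proposition 3

Let $v\in\mathcal V$ satisfy $\mathcal I(v)\le1$, and define $u$ by (10) for $\Phi=\frac12\|\cdot\|^2+v$. Then $\nabla u$ has compact support, so $\int N(U)=0$ by (15). Hence $\int\|U\|^2\le1$ by (14).

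Integrate $U$ along rays from a point $w_0$, and average over directions. For every $R>0$, Cauchy–Schwarz gives
$$\|\nabla u(w_0)\|\le R+\frac1{d\omega_d}\int_{\|w\|>R}\frac{\|U(w_0+w)\|}{\|w\|^{d-1}}\,dw\le R+\Big(\frac{R^{2-d}}{d(d-2)\omega_d}\Big)^{1/2}.$$
Take $R=\omega_d^{-1/d}$, and use $\|\nabla v\|_\infty=2\|\nabla u\|_\infty$. ∎

### A.2. Proof of Proposition 10

We may assume that $\mathcal I[\Phi]=\int F^2$ is finite, where $F=F(U)$ and $U=\nabla^2u$. Since $\Phi\in\mathcal P$, the field $\nabla u$ is bounded and tends to zero at infinity. We show that $U\in L^2$, and then approximate $u$ by compactly supported functions.

**Step 1: A Caccioppoli inequality.** By (14), (15) and Young's inequality, for all $z,p\in\mathbb R^d$ and $r>0$,
$$\int_{B(z,r)}\|U\|^2\le C\int_{B(z,2r)}\big(F^2+r^{-2}\|\nabla u-p\|^2\big).\tag{16}$$
In particular, with a constant $C_u$ depending on $u$,
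$$\int_{B(z,r)}\|U\|^2\le C_ur^{d-2},\qquad r\ge1.\tag{17}$$

**Step 2: Square integrability.** Let $R\ge r\ge1$. Write $\|\cdot\|_*$ for the $L^2$ norm with weight $(1+\|w\|/R)^{1-d}$. By (17), $\|U\|_*<\infty$. The weight varies by a bounded factor on balls of radius $2r$. It is also a Muckenhoupt $A_2$ weight. So the operators $\partial_{ij}\Delta^{-1}$ are bounded for $\|\cdot\|_*$ (Coifman and Fefferman, 1974), uniformly in $R$ by dilation.

Let $u_r=u\star\eta_r$. The difference $\partial_{ij}u_r-\partial_{ij}\Delta^{-1}(\Delta u_r)$ is harmonic and has finite weighted norm. The mean value property on large balls shows that it vanishes. Thus $\|\nabla^2u_r\|_*\le C\|\Delta u_r\|_*$.

In (16), take $p$ to be the average of $\nabla u_r$ on $B(z,2r)$, and apply the Poincaré inequality to $\nabla u_r$. Integrating in $z$ against the weight gives
$$\|U\|_*\le C\big(\|F\|_*+r^{-1}\|\nabla u-\nabla u_r\|_*+\|\Delta u_r\|_*\big).\tag{18}$$

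By Newton's theorem, $\delta_0-\eta_r=\Delta\chi_r$, where $\chi_r$ vanishes outside $B(0,r)$ and $\|\nabla\chi_r(w)\|\le C\|w\|^{1-d}$. Hence $\nabla u-\nabla u_r=\nabla\chi_r\star\Delta u$. Let
$$k_r(w)=r^{-1}\|w\|^{1-d}\mathbf 1_{\{\|w\|\le r\}},$$
whose integral does not depend on $r$. By (14),
$$r^{-1}\|\nabla u-\nabla u_r\|+|\Delta u_r|\le Ck_r\star|\Delta u|\le Ck_r\star\big(|F|+\|U\|^2\big).$$

We have $\|k_r\star|F|\|_*\le C\|F\|_*$. Using $\|U\|\le1$ on the unit ball and (17) on dyadic annuli, we also have $k_r\star\|U\|^2\le C_u/r$ everywhere. Therefore
$$\big\|k_r\star\|U\|^2\big\|_*^2\le(C_u/r)\|U\|_*^2.$$
For a large fixed $r$, this term can be absorbed in (18). We obtain $\|U\|_*\le C\|F\|_{L^2}$ for all $R\ge r$. Letting $R\to\infty$ shows that $U\in L^2$.

**Step 3: Approximation.** Hardy's inequality applies to the compactly supported functions $(\|\nabla u\|-\epsilon)_+$, and gives $\int\|\nabla u\|^2/\|w\|^2<\infty$. Let $\tau_R$ be a standard cutoff, equal to one on $B(0,R)$ and supported in $B(0,2R)$. Let $\bar u_R$ be the average of $u$ on the annulus between these balls.

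The difference $\nabla^2\big(\tau_R(u-\bar u_R)\big)-\tau_RU$ is supported on the annulus. Its norm is at most
$$C\big(\|\nabla u\|/R+|u-\bar u_R|/R^2\big).$$
It tends to zero uniformly. By the Poincaré and Hardy inequalities, it also tends to zero in $L^2$.

Multiplying by factors slightly below one and mollifying, we obtain $u_k\in\mathcal C_c^\infty$ such that $\sup\|\nabla^2u_k\|<1$, $\nabla^2u_k\to U$ in $L^2$, and $\nabla u_k\to\nabla u$ locally uniformly. Since $F$ is continuous and $|F(U)|\le C\|U\|$, it follows that $\int F(\nabla^2u_k)^2\to\mathcal I[\Phi]$.

The map $x=w-\nabla u_k(w)$ is a diffeomorphism. Define $v_k(x)=2u_k(w)-\|\nabla u_k(w)\|^2$. Then
$$\nabla v_k(x)=2\nabla u_k(w),\qquad I+\nabla^2v_k=(I+\nabla^2u_k)(I-\nabla^2u_k)^{-1}.$$
So $v_k\in\mathcal V$ and $\mathcal I(v_k)=\int F(\nabla^2u_k)^2$. By (1), $2\|\nabla u_k\|_\infty\le\kappa_d\mathcal I(v_k)^{1/d}$. Let $k\to\infty$, and recall that $y-x=2\nabla u$. ∎

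### A.3. The Lower Bound in Proposition 3

Let $\Phi(x)=\int_0^{\|x\|}(1+t^d)^{1/d}dt$, which belongs to $\mathcal P$. Away from the origin, its Hessian is positive definite with determinant one. Its subdifferential at the origin is the unit ball. Hence $\mathcal I[\Phi]=\omega_d$.

Let $\tau\in\mathcal C_c^\infty$ equal one near the origin. For small $\epsilon>0$, the function $\Phi_\epsilon(x)=\Phi(x)+\epsilon x_1\tau(x)$ is convex and belongs to $\mathcal P$. Its Hessian differs from that of $\Phi$ only on a compact annulus, and there by $O(\epsilon)$. So $\mathcal I[\Phi_\epsilon]=\omega_d+O(\epsilon^2)$.

The set $\partial\Phi_\epsilon(0)$ contains a vector of norm $1+\epsilon$. By Proposition 10,
$$\kappa_d\ge(1+\epsilon)\big(\omega_d+O(\epsilon^2)\big)^{-1/d},$$
which exceeds $\omega_d^{-1/d}$ for small $\epsilon$. ∎
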